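\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\title{The Logarithmic Gap Between Fractional and Discrete Fair Allocations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\maketitle

\begin{abstract}
We study the allocation of indivisible objects among $n$ agents with additive valuations.
The algorithm of Jacobovich and Segal-Halevi gives every agent her utility in an optimal \emph{fractional} allocation, up to one object.
We determine, up to an additive constant, what becomes of this guarantee when the benchmark is an optimal \emph{discrete} allocation.
For the leximin rule, the worst-case loss is $n\pm O(1)$ times the largest absolute value of an object. It is $\ln n\pm O(1)$ times that value when each object, good or bad, is worth the same to all agents who may receive it.
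For Max Nash Welfare with arbitrary additive goods, it is $\frac12\ln n\pm O(1)$ objects, where objects are measured by the highest equilibrium price, and this price is at most $1/n$ of a budget.

For Max Nash Welfare the gap occurs in both directions, and the fractional optimum is essentially the best efficient estimate of the discrete one: it is NP-hard to estimate an agent's utility within $\frac12\ln n-3$ objects.
\end{abstract}
\newpage

\section{Introduction}
We want to divide indivisible objects among agents with additive valuations. An object may be a \emph{good} or a \emph{bad}. Two standard rules are the \emph{leximin} rule, which refines the egalitarian rule by maximizing the smallest utility, then the second-smallest, and so on; and, for goods, the \emph{Max Nash Welfare (MNW)} rule, which maximizes the product of utilities. Both are easy to compute over \emph{fractional} allocations, in which objects may be split, and NP-hard to compute over \emph{discrete} allocations.

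\citet{JS2023} therefore compute a fractional optimum and round it, so that no agent loses more than one object. They present their algorithm for the egalitarian rule, and remark that it also gives each agent her MNW utility up to one object. Their guarantee holds for each agent separately, and its benchmark is the fractional optimum.

When the objects cannot be split, however, the outcome prescribed by a rule is its discrete optimum. Suppose that some heirs agree to use MNW, and the executor saves time by rounding the fractional solution. Each heir would like to know how much this shortcut may cost her. The fractional optimum has the better objective value, but it need not be better for her. Does the one-object guarantee extend to the discrete benchmark, perhaps with a larger constant?

We show that it does not, even when all agents who want an object agree on its value. Call the difference between an agent's utility in the discrete optimum and in the fractional optimum her \emph{gap}. We prove three results.

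\begin{enumerate}
\item For leximin, the largest possible gap is $n\pm O(1)$ objects, where an object counts as the largest absolute value in the instance. In \emph{restricted} instances, in which each object has a single value and a set of eligible agents, it is $\ln n\pm O(1)$ objects. See Sections \ref{sub:lex-lower} and \ref{sub:lex-upper}.

\item For MNW, the gap can reach $\frac12\ln n-2$ objects, with either sign, in a restricted instance. For arbitrary additive goods, its absolute value is at most $(\frac12\ln n+1)/(1-\gamma)$ objects. Here $\gamma<1$ is the highest price in the market equilibrium with unit budgets, and an object counts as the utility that this price buys. See Sections \ref{sub:nash-lower} and \ref{sub:nash-upper}.

\item It is NP-hard to estimate an agent's discrete MNW utility within $\frac12\ln n-3$ objects, even when $\gamma\le 1/n$. On such instances the fractional optimum is an estimate within $\frac12\ln n+2$ objects. See Section \ref{sub:hardness}.
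\end{enumerate}

The worst-case loss of the rounding algorithm against the discrete optimum obeys the bounds in the first two items, up to one more object (Section \ref{sub:consequences}). This does not contradict the theorems of \citet{JS2023}; it shows how far they can be extended.

The closest earlier results we know concern binary valuations, where the gap is less than one object \citep{HPPS2020,FM2023}. For general goods with small prices, strong concavity of the logarithm bounds the MNW gap by $O(\sqrt n)$ objects. We know of no earlier logarithmic upper bound, and of no lower bound that grows with $n$. Section \ref{sec:related} discusses previous work.

\section{Preliminaries}
There are $n$ agents, and agent $i$ values object $o$ at $u_{io}\in\mathbb{R}$. A \emph{fractional allocation} is a matrix $X\ge0$ with $\sum_i x_{io}=1$ for every $o$. It is \emph{discrete} if its entries are $0$ or $1$. The utility of $i$ is $u_i(X)=\sum_o u_{io}x_{io}$. As in scheduling, an agent may be ineligible for an object, in which case $x_{io}$ must be $0$. All maxima below are over eligible pairs. We write
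$$\Delta_i=\max_o|u_{io}|,\qquad \Delta=\max_i\Delta_i,$$
and assume $\Delta>0$.

An instance is \emph{restricted} if every object has the same nonzero value for all its eligible agents. The sum of utilities is then the same in all allocations. For goods, one may replace ``ineligible'' by ``values the object at $0$'' without changing the Pareto-optimal allocations.

An allocation is \emph{egalitarian} if it maximizes the smallest utility. It is \emph{leximin} if its utility vector, sorted in increasing order, is lexicographically largest. It is \emph{MNW} if it maximizes $\prod_i u_i(X)$; for this rule we assume that all values are non-negative and that each agent values some object positively. Each notion has a fractional and a discrete version. By convexity, the fractional leximin and fractional MNW utility vectors are unique. We denote the one under discussion by $v$.

MNW does not depend on the scale of an agent's values, so it requires a scale-free unit. Let
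$$\gamma=\max_{i,o}\,u_{io}/v_i .$$
This is the highest price in the market equilibrium with unit budgets, and it buys $\gamma v_i$ utility for agent $i$. If the values are scaled so that all $v_i$ are equal, then $\gamma v_i=\Delta$.%
\footnote{An upper bound in terms of $\Delta_i$ alone is impossible. Let $K$ be a multiple of $4$. Agent 1 has a private good worth $K/2$, agents 1 and 2 are eligible for a good worth $K$, and agents 2 and 3 are eligible for $3K/2$ goods worth $1$. Then $\Delta_3=1$ and $v_3=K$, but discrete MNW gives agent 3 only $3K/4$.}

An allocation is \emph{fractionally Pareto-optimal (fPO)} if no fractional allocation raises some utility without lowering another. Equivalently, there are weights $\lambda_i>0$ such that every object $o$ is held only by agents who maximize $\lambda_iu_{io}$ \citep{Varian1976}. Fractional leximin and MNW allocations are fPO. For MNW, first-order optimality shows that we can take $\lambda_i=1/v_i$.

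The \emph{consumption graph} of $X$ joins $i$ to $o$ when $x_{io}>0$. A \emph{rounding} of $X$ is a discrete allocation that uses only edges of this graph. The algorithm of \citet{JS2023} takes an fPO fractional optimum, makes its consumption graph acyclic without changing the utilities, and rounds it. We use its guarantee in the following form.

\begin{lemma}[\citealp{JS2023}]
\label{lem:round}
Every fPO allocation $X$ has roundings $R^-$ and $R^+$ such that, for all $i$,
$$u_i(R^-)\ge u_i(X)-\Delta_i,\qquad u_i(R^+)\le u_i(X)+\Delta_i .$$
\end{lemma}
Their Theorems 1 and 3 give $R^-$. To get $R^+$, negate all values before the final rounding step. Their procedures move an object only among agents who share it, so they respect eligibility.

\section{The Bounds}
\subsection{Building a path of agents}
\label{sub:path}
Our logarithmic examples place the agents on a path, so that objects can move only between neighbors. Moving one object between agents $k$ and $k+1$ will change the \emph{average} utility of the first $k$ agents by a step $h_k\approx 1/k$. We want consecutive steps to be exactly equal, so that the difference between consecutive averages is confined to a grid. We can afford to break this equality whenever $k$ is a perfect square.

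Let $r\ge2$ and $p=r^2$, and let $J$ be the set of non-squares in $\{1,\dots,p-1\}$.

\begin{lemma}
\label{lem:steps}
In time polynomial in $p$, one can compute rationals $h_1,\dots,h_{p-1}$ such that:
\begin{enumerate}
\item[(a)] $1/(5k)\le h_k\le 1/k$;
\item[(b)] $h_k=h_{k+1}$ whenever $k\in J$ and $k<p-1$;
\item[(c)] $\sum_{l\in J,\,l\ge k}h_l$ is an integer multiple of $h_k$, for every $k$;
\item[(d)] $S:=\sum_{k\in J}h_k\ \ge\ 2\ln(r+1)-3.5$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $j=1,\dots,r$, let block $j$ consist of the indices $k<p$ with $(j-1)^2<k\le j^2$. It contains $2j-2$ members of $J$. All indices in block $j$ get the same step $\eta_j$, which gives (b). Set $\eta_r=1/r^2$, and for $j=r-1,\dots,1$ set
$$\sigma_j=\sum_{l>j}(2l-2)\eta_l,\qquad \eta_j=\frac{\sigma_j}{\lceil j^2\sigma_j\rceil}.$$
Then $\sigma_j$ is a multiple of $\eta_j$, which gives (c). Moreover,
$$j^2\le \frac1{\eta_j}\le j^2+\frac1{\sigma_j}\le j^2+\frac1{2j\,\eta_{j+1}}.$$
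For $j\ge2$ we have $(j+1)(j+3)\le4j^2$, so downward induction yields $1/\eta_j\le j(j+2)$ for $j\ge2$, and then $1/\eta_1\le5$. Since $j(j+2)\le5((j-1)^2+1)$, (a) follows. With $H_t\ge\ln t+\frac12$ denoting the harmonic numbers,
$$S\ge\sum_{j=1}^r\frac{2j-2}{j(j+2)}=\sum_{j=1}^r\Big(\frac3{j+2}-\frac1j\Big)\ge 2H_{r+2}-4.5,$$
which gives (d). Finally, $\sigma_{j-1}/\sigma_j$ is a ratio of integers with $O(\log p)$ bits, so all numbers have polynomial length.
\end{proof}

The \emph{path instance} has agents $1,\dots,p$. Its parameters are a number $T\ge50p^2$ and a vector $d^*$ with $\sum_kd^*_k=0$ and $|d^*_k|\le p$. It has two kinds of goods:
\begin{itemize}
\item For each $k<p$ there are $20p^2$ goods of value $kh_k\in[\frac15,1]$, for which only $k$ and $k+1$ are eligible. The \emph{reference allocation} gives half of them to each of the two.
\item Each agent $k$ has private goods, which bring her utility in the reference allocation to $T+d^*_k$. They have value $1$, except for at most one smaller good.
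\end{itemize}
The instance is restricted, and $\Delta_k=1$ for every agent.

Given a discrete allocation, let $kz_k$ be the net value passed from $k$ to $k+1$, relative to the reference allocation. Then $z_k$ is an integer multiple of $h_k$. With $z_0=z_p=0$, the utility of agent $k$ is $T+d_k$, where
\begin{align*}
\tag{*}
d_k=d^*_k-kz_k+(k-1)z_{k-1}.
\end{align*}
We call such a vector $d$ \emph{attainable}. It satisfies $\sum_kd_k=0$ and $|d_k|\le21p^2$.

A fractional allocation can pass any value up to $2p^2$ between neighbors, in either direction. The partial sums of $d^*$ are at most $p^2$ in absolute value, so it can give everyone exactly $T$. As the sum of utilities is constant, every fractional egalitarian, leximin or MNW allocation does so.

There is also a version with only bads: give the shared objects the value $-kh_k$, use private objects with values in $[-1,0)$ in the same way, and take $T\le-50p^2$. It has the same attainable vectors.

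To obtain exactly $n\ge4$ agents, take $r=\lfloor\sqrt n\rfloor$. Add $n-p$ agents who have only private objects, with the same fractional utility as the others. They play no role, and Lemma \ref{lem:steps} gives $S\ge\ln n-3.5$.

\subsection{Separating the discrete optimum from the fractional one}
\subsubsection{Large gaps: leximin}
\label{sub:lex-lower}

\begin{theorem}
\label{thm:lex-lower}
For every $n\ge4$ there are instances with $\Delta_1=\Delta=1$ in which every discrete leximin allocation $Z$ and every fractional egalitarian allocation $X$ satisfy:
\begin{enumerate}
\item[(a)] $u_1(Z)\ge u_1(X)+\ln n-6$, for a restricted instance of goods, and also for a restricted instance of bads;
\item[(b)] $u_1(Z)\ge u_1(X)+n-2$, for an instance of goods that is not restricted.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $\delta_k=(1-1/p)h_k$ for $k\in J$, and $\delta_k=0$ otherwise. Use the path instance in which $d^*_k-d^*_{k+1}=\delta_k$ and $\sum_kd^*_k=0$. Then $|d^*_k|\le S\le p$, and
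$$d^*_1-d^*_p=(1-1/p)S\ge S-1,\qquad -d^*_p=\frac1p\sum_kk\delta_k\le1 .$$
Hence $d^*_1\ge S-2\ge\ln n-6$. It remains to show that every attainable $d\neq d^*$ is worse than $d^*$ in the leximin order.

Let $k$ be the largest index with $z_k\ne0$, and let $\tau=d^*_{k+1}$. The two vectors agree beyond coordinate $k+1$, and $\tau$ is the smallest of $d^*_1,\dots,d^*_{k+1}$. So it suffices to find $j\le k+1$ with $d_j<\tau$. Suppose there is none. We prove by downward induction that
$$z_j>d^*_j-\tau\qquad\text{for } j=k,\dots,1 .$$

\emph{Basis:} Since $d_{k+1}=\tau+kz_k\ge\tau$ and $z_k\neq0$, we have $z_k\ge h_k>\delta_k=d^*_k-\tau$.

\emph{Step:} Let $j<k$. By (*) and the claim for $j+1$,
$$\tau\le d_{j+1}=d^*_{j+1}-z_{j+1}+j(z_j-z_{j+1})<\tau+j(z_j-z_{j+1}).$$
So $z_j-z_{j+1}$ is positive. If $j\in J$, it is also a multiple of $h_j$, by Lemma \ref{lem:steps}(b). Whether or not $j\in J$, it is at least $\delta_j$, and the claim for $j$ follows.

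For $j=1$ we get $d_1=d^*_1-z_1<\tau$, a contradiction.

(b) Let $\epsilon=1/(2n)$ and $\eta=1/(4n^2)$, so that $n\eta<\epsilon$. Agent $k$ has a private good worth $k\epsilon$. For $k<n$ there are $n-k$ goods of type $k$. Only $k$ and $k+1$ are eligible for them, and they value them at $1$ and $\eta$ respectively. Giving each agent her own type yields the decreasing utilities $w_k=n-k+k\epsilon$.

In any other discrete allocation, let $k$ be the last agent who gives away a good of her type. Her utility is at most $n-k-1+k\epsilon+n\eta<w_{k+1}$, and the agents beyond $k+1$ are unaffected. As in (a), $w$ is therefore the unique leximin vector.

Let $t$ be the smallest utility in $X$. Then $n\epsilon=w_n\le t\le n\epsilon+\eta\le1$. Each agent $k<n$ holds a positive share of her own type, since otherwise she has less than $n\epsilon$. If $u_1(X)>t$, then agent 1 can pass a small share to agent 2, who passes a much smaller share to agent 3, and so on, leaving everyone above $t$. This is impossible, so $u_1(X)=t\le1$, whereas $w_1>n-1$.
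\end{proof}

\subsubsection{Large gaps: Max Nash Welfare}
\label{sub:nash-lower}
When all utilities are large and their sum is fixed, maximizing the product is almost the same as minimizing the sum of squared deviations.

\begin{lemma}
\label{lem:squares}
Consider a restricted instance of goods with $n$ agents. Suppose that in every discrete allocation the utilities are $T+y_i$ with $|y_i|\le K$, and that $T\ge\max(2K,\,4nK^3/\epsilon^2)$. Then every discrete MNW allocation minimizes $\sum_iy_i^2$ up to an additive error of $\epsilon^2$.
\end{lemma}
\begin{proof}
We have $|\ln(1+x)-x+x^2/2|\le|x|^3$ for $|x|\le\frac12$, and $\sum_iy_i$ is constant. So $\sum_i\ln(T+y_i)$ is within $nK^3/T^3$ of a constant minus $\sum_iy_i^2/(2T^2)$. At its maximizer, $\sum_iy_i^2$ exceeds the minimum by at most $4nK^3/T$.
\end{proof}

We rewrite the sum of squares in terms of averages. For a vector $d\in\mathbb{R}^p$ with sum zero, let
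$$a_k=(d_1+\dots+d_k)/k,\qquad c_k=a_k-a_{k+1}.$$
Expanding $d_{k+1}=(k+1)a_{k+1}-ka_k$ gives $d_{k+1}^2=(k+1)a_{k+1}^2-ka_k^2+k(k+1)c_k^2$. Since $a_1=d_1$ and $a_p=0$, we obtain the classical Helmert decomposition:
\begin{align*}
\tag{**}
\sum_{k=1}^pd_k^2=\sum_{k=1}^{p-1}k(k+1)c_k^2,\qquad\qquad d_1=\sum_{k=1}^{p-1}c_k .
\end{align*}

Let $d^*$ be the vector with $c^*_k=h_k/2$ for $k\in J$ and $c^*_k=0$ otherwise. Thus $a^*_k=\sum_{l\ge k}c^*_l$, $d^*_1=S/2$ and $d^*_{k+1}=a^*_{k+1}-kc^*_k$; in particular $|d^*_k|\le p$. Its path instance has two useful properties:
\begin{itemize}
\item By (*), an attainable vector has $a_k=a^*_k-z_k$. So for $k\in J$, the number $c_k$ is an \emph{odd} multiple of $h_k/2$, by Lemma \ref{lem:steps}(b) and $z_p=0$.
\item The vector $-d^*$ is attainable. It corresponds to $z_k=2a^*_k$, which is a multiple of $h_k$ by Lemma \ref{lem:steps}(c), and passes a value of at most $p^2$ between neighbors.
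\end{itemize}
The sum of squares is therefore smallest when $c_k=\pm h_k/2$ for all $k\in J$. We next show that a tiny change in the private goods of agent 1 makes all these signs agree. Let $0<\epsilon\le1/(10p)$, and for $e\in\{-\epsilon,\epsilon\}$ define
$$Q_e(d)=(d_1+e)^2+\sum_{k\ge2}d_k^2,\qquad Q^*=Q_{-\epsilon}(d^*)=Q_{\epsilon}(-d^*).$$

\begin{lemma}
\label{lem:bias}
Every attainable $d$ satisfies $Q_e(d)\ge Q^*-\epsilon^2$. If $Q_e(d)\le Q^*+\epsilon^2$, then $d_1+e$ is within $0.2$ of $S/2$ when $e=-\epsilon$, and within $0.2$ of $-S/2$ when $e=\epsilon$.
\end{lemma}
\begin{proof}
We use only that $c_k$ is an odd multiple of $h_k/2$ for $k\in J$. This property is preserved by negation, so we may assume $e=-\epsilon$. Write $m_k=k(k+1)$, and $c_k=(t_k+\frac12)h_k$ with $t_k\in\mathbb{Z}$ for $k\in J$. By (**), $Q_e(d)=\epsilon^2+\sum_k(m_kc_k^2-2\epsilon c_k)$. Since $\sum_k1/m_k<1$,
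$$Q_e(d)-Q^*+\epsilon^2\ \ge\ \sum_{k\in J}\big(m_kh_k^2\,t_k(t_k+1)-2\epsilon h_kt_k\big)+\sum_{k\notin J}m_k\Big(c_k-\frac{\epsilon}{m_k}\Big)^2 .$$
A term of the first sum is $0$ if $t_k=0$. Otherwise it is at least $2\epsilon h_k$: this is clear for $t_k<0$, and follows from $m_kh_k\ge\frac25\ge2\epsilon$ for $t_k>0$. So all terms are non-negative, which proves the first claim.

If $Q_e(d)\le Q^*+\epsilon^2$, then every term is at most $2\epsilon^2$. Since $h_k>\epsilon$, this forces $c_k=h_k/2$ for $k\in J$. It also forces $|c_k|\le2\epsilon$ for $k\notin J$. By (**), $|d_1+e-S/2|\le2p\epsilon\le0.2$.
\end{proof}

\begin{theorem}
\label{thm:nash-lower}
For every $n\ge4$ there is a restricted instance of goods, with $\gamma\le1/n$ and $\Delta_i=\gamma v_i=1$ for all $i$, in which every discrete MNW allocation $Z$ satisfies
$$u_1(Z)\ge v_1+\big(\tfrac12\ln n-2\big).$$
There is another such instance in which every discrete MNW allocation satisfies $u_1(Z)\le v_1-(\frac12\ln n-2)$.
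\end{theorem}
\begin{proof}
Take the path instance above with $\epsilon=1/(10p)$, $K=22p^2$ and $T=4nK^3/\epsilon^2$. Add $e=-\epsilon$ (for the first claim) or $e=\epsilon$ (for the second) to the total value of the private goods of agent 1. A fractional allocation can still equalize the utilities, so $v_i=T+e/p\ge n$ for all $i$.

The value $Q^*$ is attained by $d^*$ or $-d^*$. By Lemma \ref{lem:squares}, the vector $d$ of $Z$ has $Q_e(d)\le Q^*+\epsilon^2$. By Lemma \ref{lem:bias}, $u_1(Z)=T+d_1+e$ differs from $v_1$, in the required direction, by at least $S/2-0.2-\epsilon\ge\frac12\ln n-2$.
\end{proof}

\subsubsection{Hardness of estimating a utility}
\label{sub:hardness}
The two instances of Theorem \ref{thm:nash-lower} differ only by a value of $2\epsilon$ held by agent 1. We now let an NP-hard problem decide whether she holds it.

\begin{theorem}
\label{thm:hard}
Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm outputs, on all instances with sufficiently large $n$, a number within $(\frac12\ln n-3)\gamma v_1$ of the utility of agent 1 in some discrete MNW allocation. This holds even for restricted instances with $\gamma\le1/n$ and $\Delta_i=\gamma v_i=1$ for all $i$.
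\end{theorem}
\begin{proof}
We are given positive integers $\alpha_1,\dots,\alpha_{3N}\le B$ with sum $NB$, and must decide whether they can be divided into $N$ sets of sum $B$. By the strong NP-hardness of \textsc{3-Partition}, this is NP-hard even when $B$ is polynomial in $N$ \citep{GJ1979}.

Choose a sufficiently large square $p\ge N$ of polynomial size. Set $n=p+N$, $\epsilon=1/(10pB)$, $K=22p^2$ and $T=4nK^3/\epsilon^2$. Start from the $p$-agent path instance of Section \ref{sub:nash-lower}, lower the private value of agent 1 by $\epsilon$, and add:
\begin{itemize}
\item $N$ new agents, each with $T-1$ private goods of value $1$;
\item a good of value $\alpha_l/B$ for each $l$, for which the new agents are eligible;
\item a \emph{token} of value $2\epsilon$, for which the new agents and agent 1 are eligible.
\end{itemize}
The instance has polynomial size. A fractional allocation can give everyone $T+\epsilon/n$, by giving each new agent a share of the token worth $\epsilon/n$. So the instance has the stated properties.

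Consider a discrete allocation. The path contributes $Q_\epsilon(d)$ to the sum of squared deviations from $T$ if agent 1 has the token, and $Q_{-\epsilon}(d)$ otherwise. Not counting the token, the deviations $x_j$ of the new agents are multiples of $1/B$ with sum zero. Note that $1/B\ge4\epsilon$. We apply Lemmas \ref{lem:squares} and \ref{lem:bias}.

Suppose a division exists. Then a total of $Q^*$ is achievable. If a new agent $j$ has the token, the total is at least $Q^*-\epsilon^2+(x_j+2\epsilon)^2\ge Q^*+3\epsilon^2$. So every MNW allocation gives the token to agent 1.

Suppose no division exists, and let $\Gamma$ be the minimum of $\sum_jx_j^2$. If agent 1 has the token, the total is at least $Q^*-\epsilon^2+\Gamma$. On the other hand, an assignment attaining $\Gamma$ has some $x_j\le-4\epsilon$. Giving the token to this $j$ achieves
$$Q^*+\Gamma+4\epsilon x_j+4\epsilon^2\le Q^*+\Gamma-12\epsilon^2 .$$
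So no MNW allocation gives the token to agent 1.

In both cases an MNW allocation $Z$ has $Q_e(d)\le Q^*+\epsilon^2$, because the goods of the path can be reallocated independently of the rest. Hence $u_1(Z)\le T-(S/2-0.2)$ if a division exists, and $u_1(Z)\ge T+(S/2-0.2)$ if not. As $n\le2p$, we have $S/2-0.2>\frac12\ln n-3$. Comparing the estimate with $T$ decides the problem.
\end{proof}

\subsection{Showing that the examples are tight}
\subsubsection{Returning objects}
We compare a discrete optimum $Z$ with allocations that lie between $Z$ and a rounding of the fractional optimum.

Let $X$ be fPO, with utilities $v$ and weights $\lambda$, and let $R^+$ be as in Lemma \ref{lem:round}. A \emph{return by agent $i$} is a move of one object, from its current holder to its holder in $R^+$, that strictly lowers the utility of $i$. So $i$ either gives up a good or takes a bad. She has a return available whenever her utility exceeds $u_i(R^+)$, and it costs her at most $\Delta_i$. Since $R^+$ gives each object $o$ to a maximizer of $\lambda_ju_{jo}$, a return does not lower $\sum_j\lambda_ju_j$. In particular, the other agent involved strictly gains.

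\begin{lemma}
\label{lem:return}
Let $t\le a$ and $A_t=\{i: v_i\le t\}$. For every discrete allocation with utilities $w$, there is a discrete allocation with utilities $w'$ such that:
\begin{enumerate}
\item[(a)] $\sum_i\lambda_iw'_i\ge\sum_i\lambda_iw_i$;
\item[(b)] $w'_i\le a+\Delta$ for all $i\in A_t$;
\item[(c)] every agent has $w'_i\ge w_i$ or $w'_i>a$;
\item[(d)] if $X$ is leximin, then $w'_i=w_i$ for all $i\notin A_t$.
\end{enumerate}
\end{lemma}
\begin{proof}
As long as some $i\in A_t$ has utility above $a+\Delta\ge u_i(R^+)$, let her make a return. No object moves twice, so the process ends, and (a) and (b) hold. An agent loses utility only in her own returns, and after each of them she is still above $a$. This gives (c).

For (d), let $j$ be the other agent in a return by $i$. Either the object is a good for both and $j$ has a share of it in $X$, or it is a bad for both and $i$ has a share of it in $X$. In both cases a small change in $X$ benefits $i$ at the expense of $j$. Since $X$ is leximin, $v_j\le v_i$, so $j\in A_t$.
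\end{proof}

The same process explains why we consider leximin rather than the plain egalitarian rule. Let $X$ be egalitarian and fPO. Start from a discrete egalitarian allocation, and let each agent $i$ make returns while she is above $v_i+\Delta_i$. The allocation stays egalitarian. So \emph{some} discrete egalitarian allocation, not necessarily a Pareto-optimal one, gives each agent at most $v_i+\Delta_i$.

\subsubsection{Upper bound: leximin}
\label{sub:lex-upper}

\begin{theorem}
\label{thm:lex-upper}
In every instance of goods and bads, every discrete leximin allocation $Z$ satisfies $u_i(Z)\le v_i+n\Delta$ for all $i$, where $v$ is the fractional leximin vector. If the instance is restricted, then
$$u_i(Z)\le v_i+(\ln n+1)\Delta .$$
\end{theorem}
\begin{proof}
Let $w$ be the utility vector of $Z$. Fix $i$, let $t=v_i$, and apply Lemma \ref{lem:return} with any $a\ge t$.

We claim that $w'_j=w_j$ whenever $w_j\le a$. Choose $a'>a$ below all entries of $w$ and $w'$ that exceed $a$. By (c), $\min(w'_j,a')\ge\min(w_j,a')$ for all $j$. If the claim fails, one of these inequalities is strict. Then $w'$ is better than $w$ in the leximin order, which is impossible. By the claim and (d), only the agents in
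$$F(a)=\{j\in A_t: w_j>a\}$$
can change their utility.

Suppose $w_i>t+n\Delta$. One of the $n$ intervals $(a,a+\Delta]$, for $a=t,t+\Delta,\dots,t+(n-1)\Delta$, contains no entry of $w$. For this $a$, the set $F(a)$ contains $i$, and all its members strictly lose by (b). This contradicts (a).

In a restricted instance the sum of utilities does not change. So by (b), for all $a\ge t$,
$$E(a):=\sum_{j\in F(a)}(w_j-a)\ \le\ \Delta\,|F(a)| .$$
The function $E$ is continuous and piecewise linear, with slope $-|F(a)|$. Hence $E(a)e^{a/\Delta}$ is non-increasing for $a\ge t$, and $E(a)\le n\Delta\,e^{-(a-t)/\Delta}$. If $w_i\ge t+\Delta$, take $a=w_i-\Delta$. Then $E(a)\ge\Delta$, so $w_i-\Delta-t\le\Delta\ln n$.
\end{proof}

\subsubsection{Upper bound: Max Nash Welfare}
\label{sub:nash-upper}
For MNW we obtain a similar differential inequality, with twice the rate of decay. It holds on both sides and does not require a restricted instance.

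\begin{theorem}
\label{thm:nash-upper}
In every instance of goods with $\gamma<1$, every discrete MNW allocation $Z$ satisfies, for all $i$,
$$|u_i(Z)-v_i|\ \le\ \frac{\frac12\ln n+1}{1-\gamma}\cdot\gamma v_i .$$
In particular, if $n\ge3$ and $\gamma\le1/n$, then $|u_i(Z)-v_i|\le(\frac12\ln n+2)\gamma v_i$.
\end{theorem}
\begin{proof}
Scale the values so that $v_j=1$ for all $j$. Then $\Delta=\gamma$, and we can take all weights $\lambda_j=1$. Let $w$ be the utility vector of $Z$. Since $R^-$ gives everyone at least $1-\gamma>0$, all $w_j$ are positive.

For $a>0$ and $b=a+\gamma$, define
$$\kappa=\frac{\ln(b/a)}{\gamma},\qquad \chi(x)=\kappa(x-a)-\ln\frac xa=\ln\frac bx-\kappa(b-x).$$
The function $\chi$ is convex, non-positive on $[a,b]$ and non-negative elsewhere. The number $\kappa$ is the average of the convex function $1/x$ on $[a,b]$, so
$$\frac{1}{a+\gamma/2}\le\kappa\le\frac12\Big(\frac1a+\frac1b\Big).$$
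Let $w'>0$ be the utility vector of a discrete allocation with $\sum_jw'_j\ge\sum_jw_j$. Since $Z$ is MNW, $\sum_j\ln w'_j\le\sum_j\ln w_j$. Therefore
\begin{align*}
\tag{***}
\sum_j\chi(w_j)\le\sum_j\chi(w'_j).
\end{align*}

\emph{Agents above their fractional utility.}
Let $a\ge1$, and take $w'$ from Lemma \ref{lem:return} with $t=1$. If $w_j\le a$, then $w'_j\in[w_j,b]$, so $\chi(w'_j)\le\chi(w_j)$ by convexity. If $w_j>a$, then $w'_j\in(a,b]$, so $\chi(w'_j)\le0$. By (***), $\sum_{w_j>a}\chi(w_j)\le0$. In terms of
$$E(a)=\sum_{w_j>a}(w_j-a),\qquad L(a)=\sum_{w_j>a}\ln\frac{w_j}a,$$
this says $\kappa E(a)\le L(a)$, and so $E(a)\le(a+\gamma/2)L(a)$. Let
$$G(a)=E(a)-aL(a)=\sum_{w_j>a}\int_a^{w_j}\ln\frac{w_j}x\,dx .$$
Then $G'=-L$ and $G\le\frac\gamma2L$. Hence $G(a)\le G(1)e^{-2(a-1)/\gamma}$ for all $a\ge1$.

Since $e^y-1-y\ge y^2/2$ for $y\ge0$, the Cauchy--Schwarz inequality gives $G(1)\ge L(1)^2/(2n)$. Together with $G(1)\le\frac\gamma2L(1)$, this yields $L(1)\le n\gamma$ and $G(1)\le n\gamma^2/2$.

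Suppose $w_i\ge1+\gamma$, and take $a=w_i-\gamma$. Since $\ln(w_i/x)\ge(w_i-x)/w_i$, we have $G(a)\ge\gamma^2/(2w_i)$. Combining the bounds on $G(a)$,
$$w_i-1\le\gamma+\tfrac\gamma2(\ln n+\ln w_i).$$
As $\ln w_i\le w_i-1$, we get $w_i-1\le\gamma(\frac12\ln n+1)/(1-\gamma/2)$.

\emph{Agents below their fractional utility.}
Let $\gamma<b\le1$, so that $0<a\le1-\gamma\le u_j(R^-)$ for all $j$. Start from $Z$. As long as some agent has utility below $a$, let her take a good that she is missing from her bundle in $R^-$. No good moves twice, and no move lowers the sum of utilities. An agent gains only in her own moves, and after each of them she is below $b$. So the final vector satisfies $w'_j\ge a$, and also $w'_j\le w_j$ or $w'_j<b$, for every $j$.

If $w_j\ge b$, then $w'_j\in[a,w_j]$, so $\chi(w'_j)\le\chi(w_j)$. If $w_j<b$, then $w'_j\in[a,b)$, so $\chi(w'_j)\le0$. By (***), $\sum_{w_j<b}\chi(w_j)\le0$. Now define
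$$\bar E(b)=\sum_{w_j<b}(b-w_j),\qquad \bar L(b)=\sum_{w_j<b}\ln\frac b{w_j},$$
$$\bar G(b)=b\bar L(b)-\bar E(b)=\sum_{w_j<b}\int_{w_j}^b\ln\frac x{w_j}\,dx\ \ge\ \sum_{w_j<b}\frac{(b-w_j)^2}{2b}.$$
We have shown that
$$\bar L(b)\le\kappa\bar E(b)\le\frac{2b-\gamma}{2b(b-\gamma)}\,\bar E(b).$$
Since $\bar G'=\bar L$, this rearranges to $\bar G'(b)\ge(\frac2\gamma-\frac1b)\bar G(b)$. So $b\,\bar G(b)e^{-2b/\gamma}$ is non-decreasing on $(\gamma,1]$.

At $b=1$ the last two displays give
$$\frac{\bar E(1)^2}{2n}\le\bar G(1)\le\frac{\gamma\bar E(1)}{2(1-\gamma)},\qquad\text{and hence}\qquad \bar G(1)\le\frac{n\gamma^2}{2(1-\gamma)^2}.$$
Suppose $w_i\le1-\gamma$, and take $b=w_i+\gamma$. Then $\gamma^2/2\le b\,\bar G(b)\le\bar G(1)e^{-2(1-b)/\gamma}$. Therefore
$$1-w_i\le\gamma\Big(1+\tfrac12\ln n+\ln\frac1{1-\gamma}\Big)\le\gamma\Big(\tfrac12\ln n+\frac1{1-\gamma}\Big).$$

Both estimates imply the stated bound, which is trivial when $|w_i-1|<\gamma$.
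\end{proof}

\subsection{Consequences for rounding}
\label{sub:consequences}
Run the algorithm of \citet{JS2023} from a fractional leximin or MNW allocation, and let $R$ be its output. Every agent gets at least $v_i-\Delta_i$, and for MNW we have $\Delta_i\le\gamma v_i$. Conversely, in the instances of Theorems \ref{thm:lex-lower} and \ref{thm:nash-lower}, agent 1 can share objects only with agent 2. In an acyclic consumption graph they share at most one object, so agent 1 gets at most $v_1+1$, whatever choices the algorithm makes. Together with our theorems, this proves the following.

\begin{corollary}
Let $n\ge4$, and let $Z$ be a discrete optimum of the same rule. The worst-case value of $u_i(Z)-u_i(R)$ lies between:
\begin{enumerate}
\item[(a)] $n-3$ and $n+1$ times $\Delta$, for leximin with goods and bads;
\item[(b)] $\ln n-7$ and $\ln n+2$ times $\Delta$, for leximin in restricted instances;
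\item[(c)] $\frac12\ln n-3$ and $\frac12\ln n+3$ times $\gamma v_i$, for MNW with goods and $\gamma\le1/n$.
\end{enumerate}
The lower bounds hold for every choice of $Z$ and $R$, and in them the unit equals the agent's own $\Delta_i$.
\end{corollary}

The lower bounds in (a) and (b) also apply to the unmodified algorithm, which starts from an arbitrary fractional egalitarian allocation. Two questions remain open:
\begin{itemize}
\item Theorem \ref{thm:hard} concerns estimates with a two-sided error. Can a different polynomial-time algorithm give every agent \emph{at least} her discrete MNW utility minus $o(\log n)$ objects? It would have to give some agents much more than their fractional utility.
\item The examples of Theorem \ref{thm:nash-lower} have polynomially many goods per agent. What is the largest gap, as a function of $n$, when $\gamma$ is a fixed constant?
\end{itemize}

\section{Related Work}
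\label{sec:related}
\citet{LST1990} showed how to round a fractional schedule on unrelated machines while adding at most one job to each machine, and \citet{BD2005} gave the analogue for goods. \citet{BK2019} rounded a market equilibrium while changing each budget by at most the highest price; our unit for MNW is the same as theirs. \citet{AMS2020} and \citet{JS2023} rounded allocations of both goods and bads while preserving fPO. These papers show that \emph{some} discrete allocation is close to the fractional one for every agent. We use this fact to locate the \emph{optimal} discrete allocation.

The distance between continuous and integer optima is a classical subject in optimization. \citet{HS1990} bounded it for separable convex objectives, in terms of the number of variables and the subdeterminants of the constraint matrix. In our setting such bounds depend on the number of objects and on the arithmetic of the values. For binary valuations, the utility vectors of non-wasteful allocations are the integer points of a base polyhedron. The results of \citet{FM2023} then place each discrete leximin utility at the floor or the ceiling of the fractional one. \citet{HPPS2020} showed that, for these valuations, the fractional MNW allocation is a lottery over discrete MNW allocations. Theorems \ref{thm:lex-lower} and \ref{thm:nash-lower} show that such closeness is lost once objects have different sizes.

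\citet{CKMPSW2019} proved that discrete MNW allocations are envy-free up to one good, while the fractional ones are exactly envy-free. By Theorem \ref{thm:nash-lower}, the utilities under the two rules can nevertheless differ by many goods.

\citet{Lee2017} proved that maximizing Nash welfare is APX-hard, and \citet{Vis2026} raised the hardness factor to about $1.076$ under the Unique Games Conjecture. These results concern the objective value. In the instances of Theorem \ref{thm:hard}, rounding already attains a $1-1/n$ fraction of the optimal geometric mean, and the difficulty lies in the utility of a single agent.

Two of our tools have well-known ancestors. Identity (**) is the Helmert transformation from statistics. Counting the agents above each level, and showing that the count decays geometrically, is common in the analysis of load balancing, for example in \citet{ANR1995}. Our contribution is to obtain such decay for exact optima, at the scale of a single object, and to construct instances that attain its exact rate.

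\newpage
\end{document}
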